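\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bp}{\mathbf{p}}

\title{A folk theorem for group network effects in price competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of network effects sort consumers into a few groups, although influence travels through personal ties. Which predictions about prices survive when the ties are taken into account? We take any Bertrand duopoly with multilinear group network effects and add an arbitrarily small, mean-zero influence along a large, dense, undirected random network. We study local pure price equilibria with continuous demand and profit for both firms. Take positive prices and a consumer equilibrium of the group model in which some group splits, subject to a regularity condition. This outcome is approached by equilibria of the network, with high probability, if and only if prices are proportional to market shares. The first-order condition that fixes the price level in the group model disappears. For a single group we obtain all limit outcomes with positive prices. In particular, on almost every graph, without differentiation, every division of the market is approached by equilibria that also resist large price deviations.
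\end{abstract}

\section{Introduction}

Take two firms that post prices, and consumers who then choose between them while caring about each other's choices. When consumers respond only to total demand, negative network effects give both firms a margin and positive ones do not \citep{Grilo}. \citet{SP21} observed that this changes once consumers are partitioned into groups. The slope of demand is determined by the interaction among the groups that split between the firms, and it can be negative even if every network effect is positive. That slope fixes prices in a local subgame-perfect equilibrium with profit for both firms (SPE+). The case of two groups is worked out in \citet{SP23}.

A partition, however, is chosen by whoever describes the market. \citet{SP21} close by discussing where it should lie between the aggregate and the individual level, and by asking what happens if the firms choose different ones. One would hope that little depends on this choice once the groups capture all systematic differences in influence. For network games with a unique equilibrium under a contraction condition there is such a law of large numbers: equilibria of large sampled networks converge to that of the averaged model \citep{PO}. The goal of this work is to find its counterpart for price competition.

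We start from an arbitrary multilinear group model, with network effects of any sign, symmetric or not. We break the population into $n$ small groups and link them by a dense undirected random graph. Linked pairs influence each other a little more than in the original model and unlinked pairs a little less, so average influences are unchanged. Two restrictions survive as $n$ grows. Consumption must be an equilibrium of the original model, and prices must be proportional to market shares. Theorem \ref{t:main} shows that there is no other restriction at regular splits, that is, where the groups that split interact through a nonsingular matrix and the others have strict preferences. With high probability, each such outcome is close to an exact local SPE+ of the network.

Let us look at the simplest case. Suppose each pair is linked with probability $\rho$, and consumers value only the mass of their neighbors who make the same choice, as in \citet{BD}. Described as one group, this market has positive network effects and no SPE+. Described as a network, its limiting positive equilibrium prices form a cross,
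$$\{p_a=p_b\}\ \cup\ \{p_a+p_b=\rho\}.$$
On the first line the market is halved, at any price. On the second it is divided in any proportion, and the larger firm charges more. If large deviations are also considered, the first line is cut at $2\rho$ and the second survives whole. Thus the symmetry of outcomes that \citet{SP21} obtain for undirected unweighted graphs, when every group splits, fails on almost every graph when only some do.

The reason is that the level and the slope of demand come from different consumers. The level is an average over everyone. The slope depends only on the subgraph of those who are indifferent, and a large random graph contains small subgraphs of practically every slope. The work lies in making a chosen subgraph exactly indifferent while everyone else has a strict preference, at prescribed market shares and at the price difference the firms want.

This is a version of the friendly partition problem. For $\rho=1/2$, \citet{FKNSS} found bisections in which all but $o(n)$ vertices have most neighbors on their own side, and \citet{DGZ} treat margins and other link distributions, again with $o(n)$ exceptions. An equilibrium admits no exceptions. The closest result is that of \citet{MSS}, who remove the exceptions and find the optimal margin, of order $\sqrt n$, for bisections with $\rho=1/2$. Their second moment argument rests on a numerical hypothesis checked by computer. We need arbitrary shares, densities and communities, but can accept a smaller margin around thresholds that we do not prescribe. Lemma \ref{l:bulk} provides this by a different argument, with no numerical input.

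In the next section we describe the two games and prove the main theorem. Section \ref{s:dis} treats models from the literature, large deviations and firms with different partitions. Section \ref{s:conc} concludes, and the two lemmas are proved in the appendices.

\section{Model and main theorem.}

Firms $a$ and $b$ have no costs and simultaneously set prices $\bp=(p_a,p_b)$. Let $\Delta\equiv p_a-p_b$. Each consumer then buys from one of them.

In the \emph{coarse game} $\Gamma$ there are $g$ groups, which we call \emph{communities}, with masses $m_k>0$ adding up to one. A fraction $\sigma_k$ of community $k$ chooses $a$, so $D_a=\sum_k m_k\sigma_k$ and $D_b=1-D_a$. Before prices, the advantage of $a$ over $b$ for a member of $k$ is
$$v_k(\bs)\equiv\tau_k+\sum_l w_{kl}\,m_l(2\sigma_l-1).$$
The vector $\tau$ and the real matrix $W=(w_{kl})$ are arbitrary. This includes all multilinear games of \citet{SP21}, whose matrix is $2W$.

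The \emph{fine game} $\Gamma_n$ has $n$ groups of mass $1/n$, which we call \emph{vertices}. Community $k$ is a set $V_k$ of $m_kn+O(1)$ vertices. Fix a symmetric matrix $\rho$ with entries in $(0,1)$ and a number $s>0$, as small as we like. Distinct vertices $i\in V_k$ and $j\in V_l$ are linked with probability $\rho_{kl}$, independently across unordered pairs. Let $A$ be the adjacency matrix. Its diagonal is either all ones or all zeros, and the results hold for both conventions. A fraction $(1+x_i)/2$ of vertex $i$ chooses $a$, and
$$v_i(x)\equiv\tau_k+\frac1n\sum_l\sum_{j\in V_l}\big[w_{kl}+s(A_{ij}-\rho_{kl})\big]x_j,\qquad i\in V_k.$$
For $W=\rho$, $s=1$ and $\tau=0$ this is the game on an unweighted graph, $v(x)=Ax/n$.\footnote{In that case, with a zero diagonal, a vertex can also be read as a single consumer who chooses $a$ with probability $(1+x_i)/2$.} All parameters other than $n$ are fixed, and implicit constants may depend on them and on the outcome under discussion. We write \emph{whp} for ``with probability tending to one'', and $J$ for a matrix of ones.

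\subsection{Equilibrium characterization (SPE)}

The following notions apply to both games. A profile belongs to the set $Q(\Delta)$ of second-stage Nash equilibria if every group whose advantage exceeds $\Delta$ chooses $a$, and every group whose advantage is below $\Delta$ chooses $b$. The remaining groups are \emph{indifferent}. An outcome with profit for both firms is a \emph{local SPE+} if there is a continuous selection from $Q$ through it, defined near $\Delta$, along which each price is a local maximum of its firm's profit.

Every local SPE+ satisfies
\begin{equation}\label{e:prop}
p_aD_b=p_bD_a.
\end{equation}
Indeed, either firm can move the price difference to $\Delta+e$. For small $e$, the demands selected there are therefore at most $p_aD_a/(p_a+e)$ and $p_bD_b/(p_b-e)$. The sum of these bounds is at least one, with equality at $e=0$, so its derivative vanishes there. This is (\ref{e:prop}).

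A group \emph{splits} if both firms serve a positive part of it.

\begin{definition}[Regular splits]
A profile in $Q(\Delta)$ is a \emph{regular split} if some group splits, every indifferent group splits, and the matrix $G$ of influences among the groups that split is nonsingular.
\end{definition}

In $\Gamma$ this matrix is $W_S$, the principal submatrix on the set $S$ of communities that split. In $\Gamma_n$ its entries are the square brackets above. These are the stable splits with nonsingular Jacobian of \citet{SP21}. Through a regular split there passes a unique continuous selection. It keeps the other groups fixed and solves the linear indifference equations, so each demand is affine in its own price, with slope
$$K=\tfrac12\,\one^TG^{-1}\one .$$
Hence a regular split is a local SPE+ exactly when
\begin{equation}\label{e:foc}
K<0\qquad\text{and}\qquad \bp=(D_a,D_b)/(-K).
\end{equation}

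\begin{definition}
A pair $(\bp,\bs)\in(0,\infty)^2\times[0,1]^g$ is \emph{attained} if, for every $\varepsilon>0$, whp $\Gamma_n$ has a local SPE+ whose prices and community shares are within $\varepsilon$ of $(\bp,\bs)$. It is \emph{excluded} if, for some $\varepsilon>0$, whp there is none.
\end{definition}

\subsection{Results (SPE+)}

The first lemma supplies small graphs of nearly any slope. It is known that every rational number is the sum of the entries of an inverse adjacency matrix \citep{HTW}. We also need to control the size of the graph and of the response of its vertices.

\begin{lemma}\label{l:slope}
Fix $L>0$. For large $n$ and every $r\in[-L,L]$ there is a loopless graph with an even number, $O(\log n/\log\log n)$, of vertices and a nonsingular adjacency matrix $\Lambda$, together with a vector $u$ and a number $r'$, such that
$$\Lambda u=r'\one,\qquad \one^Tu=1,\qquad \|u\|_\infty=O(\log^3n),\qquad |r'-r|=O(n^{-3}).$$
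\end{lemma}

The second lemma gives strict preferences to the rest of the population. Let $B\equiv A-\E A$, which has a zero diagonal. Fix $\bs$ in which the set $S$ of communities that split is nonempty, say $1\in S$. Set aside a \emph{pool} $P\subset V_1$ of $\lfloor n^{0.01}\rfloor$ vertices, and a disjoint \emph{reserve} $R$ with $\lfloor n^{0.6}\rfloor$ vertices in each community of $S$. Let $U$ consist of all other vertices. Fix a nonempty set of pure profiles
$$\Omega\equiv\Big\{y\in\{\pm1\}^U:\ \sum_{i\in U\cap V_k}y_i=M^0_k\ \text{ for all }k\Big\},$$
where $M_k^0=nm_k(2\sigma_k-1)+O(1)$, and $M_k^0=(2\sigma_k-1)|V_k|$ for $k\notin S$. Write $(By)_i\equiv\sum_{j\in U}B_{ij}y_j$.

\begin{lemma}\label{l:bulk}
On an extension of the probability space there is a $\sigma$-field $\mathcal F$ that contains the links touching $P$ and is independent of the links inside $R$ and between $R$ and $U$. There are $\mathcal F$-measurable numbers $\lambda_k=O(\sqrt n)$, $k\in S$, and $\varphi_i$, $i\in P$, with the following property. For any $\mathcal F$-measurable $z\in\{\pm1\}^R$, whp some $y\in\Omega$ satisfies
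\begin{enumerate}[(i)]
\item $y_i\big((By)_i-\lambda_k\big)\ge n^{0.48}$ for all $k\in S$ and $i\in U\cap V_k$;
\item $z_i\big((By)_i-\lambda_k\big)\ge n^{0.48}$ for all $k\in S$ and $i\in R\cap V_k$;
\item $(By)_i=\varphi_i$ and $n^{0.45}\le|\varphi_i-\lambda_1|\le n^{0.51}$ for all $i\in P$.
\end{enumerate}
\end{lemma}

We do not choose the thresholds $\lambda_k$. After seeing them, however, we may tell the reserve what to buy, and the others can be arranged so that it wants to comply. We can now state the main result.

\begin{theorem}\label{t:main}
Fix a multilinear game $\Gamma$, a number $s>0$ and symmetric link probabilities $\rho_{kl}\in(0,1)$. Let $p_a,p_b>0$ and $\bs\in[0,1]^g$.
\begin{enumerate}[(i)]
\item If $\bs\notin Q(\Delta)$, or no community is indifferent, or $p_aD_b\ne p_bD_a$, then $(\bp,\bs)$ is excluded.
\item If $\bs$ is a regular split in $Q(\Delta)$ and $p_aD_b=p_bD_a$, then $(\bp,\bs)$ is attained. The equilibria of $\Gamma_n$ can be taken to be regular splits in which $O(\log n/\log\log n)$ vertices split.
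\end{enumerate}
\end{theorem}

\begin{proof}
Dividing payoffs and prices by $s$, we may assume $s=1$. If $x$ has community sums $M_k=\sum_{i\in V_k}x_i$, then
\begin{equation}\label{e:field}
nv_i(x)=n\tau_k+(WM)_k+(Bx)_i+O(1),\qquad i\in V_k.
\end{equation}

\emph{Part (i).} The third case follows from (\ref{e:prop}). For the other two, whp $\|B\|=O(\sqrt n)$, and $\|Bx^0\|_\infty=o(n)$ for each of the $2^g$ sign vectors $x^0$ that are constant on communities. Suppose $x$ is the profile of a local SPE+ within a small $\varepsilon$ of $(\bp,\bs)$. All but $O(\varepsilon^{-2})$ vertices have $|(Bx)_i|\le\varepsilon n$. By (\ref{e:field}), if $v_k(\bs)\ne\Delta$, all but a bounded number of vertices of $V_k$ choose the firm that $k$ prefers in $\Gamma$. For small $\varepsilon$ this is incompatible with $\bs\notin Q(\Delta)$. If no community is indifferent, it shows that $x$ differs from some $x^0$ in boundedly many coordinates. Then $\|Bx\|_\infty=o(n)$, and every vertex has a strict preference. A continuous selection is then locally constant, and either firm gains by raising its price.

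\emph{Part (ii).} Let $\theta\equiv p_a+p_b$, so that $\bp=\theta(D_a,D_b)$ and $\Delta=\theta(D_a-D_b)$. If $\Delta=0$, every $\theta>0$ satisfies the hypothesis. In that case we may assume that $W_S-\theta J$ is nonsingular, since this fails for at most one $\theta$ and a limit of attained pairs is attained. Take $\lambda$ and $\varphi$ from Lemma \ref{l:bulk}. All choices in the first three steps are $\mathcal F$-measurable.

\emph{Step 1: community sums.} Write $\bar M\equiv\sum_kM_k$. We choose integers $M_k=M_k^0+O(\sqrt n)$ with the parity of $|V_k|$, equal to $M_k^0$ for $k\notin S$, and a number $\Delta^*$, such that
\begin{equation}\label{e:target}
n\tau_k+(WM)_k+\lambda_k=\Delta^*+O(n^{0.1})\quad(k\in S),\qquad |\bar M|\ge n^{0.1},\qquad \Delta^*/\bar M\to\theta.
\end{equation}
To do so, note that $n\tau_k+(WM^0)_k=n\Delta+O(1)$ for $k\in S$. If $\Delta\neq0$, solve $W_S(M-M^0)_S=-\lambda$, round, and put $\Delta^*=n\Delta$. If $\Delta=0$, then $\sum_kM^0_k=O(1)$. Solve $(W_S-\theta J)(M-M^0)_S=-\lambda$, round, move $M_1$ by $O(n^{0.1})$ if $|\bar M|$ is too small, and put $\Delta^*=\theta\bar M$.

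Next choose an even integer $E$ such that
$$\Delta_0\equiv n\tau_1+((W-\rho)M)_1+E$$
is within one of $\Delta^*$. Then $E=(\rho M^0)_1+O(\sqrt n)$ and $\theta_n\equiv\Delta_0/\bar M\to\theta$.

\emph{Step 2: the indifferent vertices.} We look for $I\subset P$ with $A_I=J-\Lambda$ if the diagonal of $A$ is one, and $A_I=\Lambda$ if it is zero. In both cases the matrix of influences on $I$ is $G=(w_{11}-\rho_{11})J+A_I$. For a suitable bounded $r$ in Lemma \ref{l:slope} it satisfies
$$Gu=-\tfrac12\theta'\,\one,\qquad \theta'=\theta_n+O(n^{-3}).$$
If $Gq=0$, multiplication by $u^T$ gives $\one^Tq=0$, hence $\Lambda q=0$ and $q=0$. So $G$ is nonsingular, and its slope is $K=-1/\theta'$.

Let $\ell=O(\log n/\log\log n)$ bound the order of $\Lambda$. Any pattern of links to at most $\ell$ given vertices has probability $n^{-o(1)}$, and there are $n^{O(\ell)}$ choices of vertices and patterns. By the Chernoff bound, whp every pattern of links to every set of at most $\ell$ pool vertices is shown by at least $n^{0.009}$ other pool vertices, and by at least $n^{0.59}$ vertices of each $R\cap V_k$, $k\in S$. Given the links inside $P$, the parities of the degrees of pool vertices are independent, and each value has probability bounded away from zero. So whp both parities occur among the pool vertices showing each pattern. We can therefore choose $I$ one vertex at a time, with the required $A_I$, so that each of its vertices has an even number of neighbors outside $I$.

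Put $x_i=0$ on $I$, and $x_i=\operatorname{sign}(\varphi_i-\lambda_1)$ on $P\setminus I$.

\emph{Step 3: the reserve.} We want signs $z$ on $R$ such that, with $x=z$ on $R$ and $x=y$ on $U$, the community sums are $M$ and
\begin{equation}\label{e:exact}
\sum_{j\notin I}A_{ij}x_j=E\qquad(i\in I).
\end{equation}
The contribution of $U$ to these sums is known before $y$ is: it is $M^0_k$ and $\varphi_i+(\rho M^0)_1$, respectively. What is required of $z$ is thus a list of integer targets of size $O(n^{0.51})$ for its sums over each $R\cap V_k$ and over the neighbors of each $i\in I$. Since $|I|$, $E$ and the numbers of neighbors outside $I$ are even, each target has the parity of the number of terms in its sum.

Divide $R$ into cells by community and by neighborhood in $I$. Start with signs whose sum on each cell is $0$ or $1$, so that all the sums above are $n^{o(1)}$. For each $i\in I$, meet its target by flipping signs in the cell of $V_1$ whose only neighbor in $I$ is $i$. Then meet the community targets by flipping signs in the cells with no neighbor in $I$. This takes $O(\ell n^{0.51})$ flips, so the cells are large enough.

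Whp
\begin{equation}\label{e:small}
\Big|\sum_{j\in R}B_{ij}z_j\Big|\le n^{0.35}\qquad\text{for all }i\notin I.
\end{equation}
For $i\notin P$ the links involved are independent of $z$, and Hoeffding's inequality bounds the probability of failure by $2\exp(-cn^{0.1})$. For $i\in P\setminus I$ the same bound holds for each fixed $I$ and each fixed list of targets, because $z$ then depends only on links between $I$ and $R$. There are only $n^{O(\ell)}$ such choices.

\emph{Step 4: prices.} Take $y$ from Lemma \ref{l:bulk}. By (\ref{e:exact}), $nv_i(x)=\Delta_0$ on $I$. By the lemma, (\ref{e:field}), (\ref{e:target}) and (\ref{e:small}), every other vertex of a community in $S$ has
$$x_i\big(nv_i(x)-\Delta_0\big)\ge n^{0.45}-O(n^{0.35}).$$
Now replace $x_I=0$ by $x_I=\delta u$, where $\delta$ solves
\begin{equation}\label{e:delta}
\Delta_0-\tfrac12\theta'\delta=\theta'(\bar M+\delta).
\end{equation}
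Then $\delta=\frac23\bar M(\theta_n/\theta'-1)=O(n^{-2})$, so all vertices of $I$ still split and the strict preferences persist. Let each firm charge $\theta'$ times its demand at $x$. The left side of (\ref{e:delta}) is $nv_i(x)$ for $i\in I$, and the right side is $n$ times the price difference. So $I$ is indifferent and (\ref{e:foc}) holds. Prices and community shares converge to $(\bp,\bs)$.

\emph{Step 5: communities that do not split.} We have shown that whp there is an outcome with all the required properties, except possibly the preferences in communities $k\notin S$, on which $x$ is constant. Whether a given outcome has these properties depends only on the links within $V_S\equiv\bigcup_{l\in S}V_l$ and on the number of neighbors that each $j\in V_S$ has in each $V_k$, $k\notin S$. Choose the outcome as a function of these data, and condition on them.

For a fixed $i\in V_k$, $k\notin S$, the entries $A_{ij}$ are still independent. For $j\in V_S$ the mean of $A_{ij}$ is the proportion of $V_k$ linked to $j$, which whp is uniformly within $o(1)$ of the original mean. The other means are unchanged. By Hoeffding's inequality, whp $(Bx)_i=o(n)$ for all such $i$. As $v_k(\bs)\neq\Delta$, (\ref{e:field}) shows that they strictly prefer the firm assigned to them. The profile is a regular split satisfying (\ref{e:foc}), hence a local SPE+.
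\end{proof}

\section{Discussion and examples}\label{s:dis}

Theorem \ref{t:main} replaces the two price equations in (\ref{e:foc}) by the single equation (\ref{e:prop}). It raises three questions: $(i)$ which outcomes does this allow in familiar models? $(ii)$ do they resist large deviations? $(iii)$ does proportionality survive if the firms use different partitions?

\subsection{(i) Attained outcomes.}

\begin{example}[One community; \citet{Grilo}]\label{ex:one}
Let $v(\sigma)=w(2\sigma-1)$ with $w\ne0$. At positive prices, (\ref{e:prop}) means $\sigma=p_a/(p_a+p_b)$. This is an equilibrium, and then a regular split, exactly when $(p_a+p_b-w)(2\sigma-1)=0$. Hence the attained pairs are
$$p_a=p_b>0,\ \ \sigma=\tfrac12,\qquad\text{and, if }w>0,\qquad \bp=w(\sigma,1-\sigma),\ \ 0<\sigma<1.$$
All other pairs with positive prices are excluded. The coarse game has only $p_a=p_b=-w$ when $w<0$, and no SPE+ when $w>0$.
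\end{example}

\begin{example}[Total splits]
Let $\tau=0$, let $W$ be nonsingular, and put $K=\frac12\one^TW^{-1}\one$. When all communities split, $D_a-D_b=2K\Delta$, and (\ref{e:prop}) becomes $\Delta=2K(p_a+p_b)\Delta$. The even split is therefore attained at every common price. If $K\le0$ no other total split is attained. If $K>0$, every total split that is an equilibrium at some price difference is attained, at prices $(D_a,D_b)/(2K)$. For instance, the undifferentiated version of the two-sided market of \citet{Armstrong} has $w_{11}=w_{22}=0$ and $w_{12},w_{21}>0$. No total split is a SPE+ of the coarse game, but the whole segment of them is attained, with $p_a+p_b=w_{12}w_{21}/(w_{12}+w_{21})$.
\end{example}

\subsection{(ii) Large deviations.}

Call a local SPE+ \emph{global} if its selection, restricted to some neighborhood, extends to all unilateral deviations so that none is profitable. Away from the equilibrium the extension may be discontinuous and may depend on which firm deviates, as in \citet{SP23}.

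\begin{proposition}
Consider the game $v(x)=Ax/n$ on a random graph with fixed link probability $\rho\in(0,1)$. The pairs with positive prices attained by global SPE+ are exactly
$$p_a=p_b\in(0,2\rho],\ \ \sigma=\tfrac12,\qquad\text{and}\qquad \bp=\rho(\sigma,1-\sigma),\ \ 0<\sigma<1.$$
\end{proposition}

\begin{proof}
Let $d^-$ and $d^+$ be the smallest and largest row sums of $A/n$. Whp both are $\rho+o(1)$. If $a$ charges at least $p_b-d^-$, it is an equilibrium for everyone to choose $b$. If it charges less than $p_b-d^+$, choosing $a$ is dominant. So $a$ can secure $p_b-\rho-o(1)$, and an extension can hold it to $\max\{p_b-\rho,0\}+o(1)$. The same is true for $b$.

Now compare with the profits in Example \ref{ex:one}, where $w=\rho$. On the second branch both prices are below $\rho$, so the equilibria are global. On the first, the profit $p/2$ exceeds $p-\rho$ if $p<2\rho$ and falls short of it if $p>2\rho$. The value $2\rho$ is attained as a limit.
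\end{proof}

For $\rho=1/2$ all graphs are equally likely, so this is a statement about almost every graph. Under congestion the picture is different. If $w<0$ in Example \ref{ex:one}, coarse demand is unique, and the proof of Theorem \ref{t:main}$(i)$ shows that every selection in $\Gamma_n$ is close to it. The additional equilibria, with prices bounded away from $-w$, are then only local.

\subsection{(iii) Different partitions.}

Suppose both firms observe actual demand, but $a$ computes the slope $K_a$ from the communities that split, while $b$ computes the slope $K_b$ from the vertices that split. Say that a regular split of $\Gamma_n$ is an \emph{equilibrium with different partitions} if both slopes are negative and $\bp=(-D_a/K_a,-D_b/K_b)$. Then only the coarse firm's condition restricts the outcome.

\begin{proposition}
Let $\bs\in Q(\Delta)$ be a regular split of $\Gamma$ with slope $K_a<0$. Put $p_a=-D_a/K_a$, and suppose $p_b=p_a-\Delta>0$. For every $\varepsilon>0$, whp there is an equilibrium with different partitions within $\varepsilon$ of $(\bp,\bs)$.
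\end{proposition}

\begin{proof}
Let $\theta_a=-1/K_a$ and follow the proof of Theorem \ref{t:main}$(ii)$. In Step 1 solve $W_S(M-M^0)_S=-\lambda$ and take $\Delta^*=n\Delta$, whatever the value of $\Delta$. This gives the first condition in (\ref{e:target}), the only one now needed. Replace $\theta_n$ by $(\theta_a(n+\bar M)-2\Delta_0)/(n-\bar M)$, which tends to $p_b/D_b>0$. Replace (\ref{e:delta}) by
$$\Delta_0-\tfrac12\theta'\delta=\tfrac12\theta_a(n+\bar M+\delta)-\tfrac12\theta'(n-\bar M-\delta).$$
Its solution is $\delta=(\theta'-\theta_n)(n-\bar M)/(2\theta'+\theta_a)=O(n^{-2})$. Let $a$ and $b$ charge $\theta_a$ and $\theta'$ times their demands. The rest is unchanged.
\end{proof}

\section{Conclusion}\label{s:conc}

A partition into groups does two things in a model of price competition. It summarizes who influences whom, and it specifies which consumers move together when a price changes. The first role survives the passage to a dense random network, since consumption converges to equilibria of the group model. The second does not, and it is the one that determines local equilibrium prices. A price level derived from a group model therefore rests on the firms using that partition, or on their considering deviations that are not too small.

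The results have limits. The theorem does not decide profiles that satisfy (\ref{e:prop}) but have $W_S$ singular or an indifferent community that does not split. Links are dense and undirected, and we do not know what happens in sparse or directed random networks. The proof is asymptotic and gives no efficient way to find the equilibria. The interval on which demand is continuous may shrink with $n$, and we make no claim of stability under consumer adjustment.

\appendix

\section{Proof of Lemma \ref{l:slope}}

The use of Hadamard matrices to obtain large numbers from small binary systems goes back to \citet{AV}. For nearly optimal orders with a prescribed denominator, see \citet{Den}.

\begin{proof}
Let $t$ be the least power of two with $t^t\ge n^3$, so $t=O(\log n/\log\log n)$. Let $H$ be a $t\times t$ sign matrix with $HH^T$ equal to $t$ times the identity. Put $N=\lfloor t^t/(2L+3)\rfloor$, and let $N'\neq0$ be an integer with $|N'-2rN|\le1$. Both $|N'|$ and $|N-N'|$ are below $t^t$. We build a nonsingular $0/1$ matrix $Y$ of order $O(t)$ with $\one^TY^{-1}\one=N/N'$.

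First allow coefficients $0,\pm1$. Take unknowns $y_0,\dots,y_{t-1}$ and $z_0,\dots,z_{t-1}$, with equations
$$z=H^Ty,\qquad y_{i+1}=(Hz)_i\quad(0\le i\le t-2).$$
They force $y_i=t^iy_0$. Let $E$ be an integer with $|E|=\sum_{i<t}d_it^i$ in base $t$. Write the digits $d_i$ in binary and apply Horner's rule, doubling an unknown by copying it and adding. With $O(\log t)$ new unknowns, each defined as a signed sum of distinct earlier ones, we obtain an unknown
$$y[E]=\operatorname{sign}(E)\sum_id_iy_i=Ey_0.$$
Do this for $E=N'$ and $E=N-N'$, and impose $y[N']=1$. The system is square and has a unique solution. In it $y[N-N']=N/N'-1$, and all unknowns are $O(N/|N'|)$.

Now remove the signs. Add an unknown $e$ with the equation $e=1$. For each earlier unknown $\omega$ add $\bar\omega$, with the equation $e+\omega+\bar\omega=1$. In each homogeneous equation replace $-\omega$ by $\bar\omega$, add $e$ on the left and put $1$ on the right. Finally add an unknown $f$, with the equation $e+\overline{y[N-N']}+f=1$. We have a square $0/1$ system with right side $\one$ and a unique solution. Its matrix is $Y$. The sum of all unknowns is $1+f=N/N'$, and $\|Y^{-1}\one\|_\infty=O(N/|N'|)$.

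To bound $\one^TY^{-1}$, replace the right side by any vector with entries in $[-1,1]$. Then $e$ and all the sums $\omega+\bar\omega$ are $O(1)$, and the signed equations hold with errors $O(t)$. So $y_{i+1}=ty_i+e_i$ with $e_i=O(t^2)$, and
$$\sum_id_iy_i=|E|\,y_0+\sum_je_j\big\lfloor |E|/t^{j+1}\big\rfloor .$$
Horner's rule adds an error $O(t^2)$. Thus $y[E]=Ey^*+O(t^3)$, where $y^*=y_0+\sum_je_jt^{-j-1}$ does not depend on $E$. Since $y[N']=O(1)$, both $y[N-N']$ and the sum of all unknowns are $O(t^3N/|N'|)$. The same bound therefore holds for each entry of $\one^TY^{-1}$.

The lemma follows with
$$\Lambda=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad r'=\frac{N'}{2N},\qquad u=r'\Lambda^{-1}\one.\qedhere$$
\end{proof}

\section{Proof of Lemma \ref{l:bulk}}

We find a large family of profiles that fail to be strict only on one common small set of vertices. We then redraw a few links and select a member of the family that the new links favor. Four ideas are borrowed: the penalized maximization of \citet{Ekeland}, the scarcity of small local fields at stable states \citep{PP}, resampling as a source of near-maximizers \citep{Chatterjee}, and satisfying many constraints by a vote \citep{KR}. The standard inequalities cited by name, and the bound $O(\sqrt n)$ on the norm of a centered adjacency matrix, can be found in \citet{Vershynin}.

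\begin{proof}
We write $X\lesssim X'$ if $X\le X'(\log n)^{O(1)}$, and $c$ for positive constants. Put
$$\gamma\equiv n^{-1/1000},\qquad\kappa\equiv\gamma^{11}\sqrt n=n^{0.489},\qquad\eta\equiv\gamma^{22}/\log^4n .$$
To \emph{resample} a network at a given rate is to redraw each pair, independently, with that probability. This preserves its law. Draw a network on $U$, with centered adjacency matrix $B^\circ$, and obtain the actual links inside $U$ by resampling it at rate $\eta$. Let $\mathcal F$ be generated by $B^\circ$ and the links touching $P$. Let $d$ be the Hamming distance, and
$$\Phi(x)\equiv\sum_{i<j}B^\circ_{ij}x_ix_j,\qquad\Phi^*\equiv\max_\Omega\Phi .$$
We use four facts.
\begin{enumerate}[(a)]
\item Whp $\|B^\circ\|=O(\sqrt n)$.
\item The maximum of $|\Phi(x)|/|\operatorname{supp}x|^{3/2}$ over nonzero $x\in\{0,\pm1\}^U$ is $O(\sqrt{\log n})$, whp and in expectation. This is Hoeffding's inequality with a union bound over at most $(2n)^\mu$ vectors of support size $\mu$.
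\item For ordered pairs $e=(i,j)$ and $f=(i',j')$, each inside a community, let $\omega_{ef}\equiv B^\circ_{ii'}-B^\circ_{ij'}-B^\circ_{ji'}+B^\circ_{jj'}$. When the four vertices are distinct the means cancel, so this is an integer. Whp, for any two families of $\mu\ge\sqrt n$ such pairs, with all vertices distinct, at least $c\mu^2$ of the numbers $\omega_{ef}$ between the families are nonzero. Indeed, they are independent, so failure has probability $\exp(-c\mu^2)$, and there are at most $n^{4\mu}$ choices.
\item $\E\Phi^*$ has order $n^{3/2}$, and whp $\Phi^*=\E\Phi^*+O(n\log n)$. The upper bound is a union bound, and the concentration follows from bounded differences. For the lower bound, fix $x\in\Omega$ and $cn$ disjoint pairs of opposite sign in $V_1$, covering at most half of $U$. Swap the signs in a pair whenever this increases the contribution of its links to the unpaired vertices. Each pair then contributes at least $c\sqrt n$ in expectation, and all other terms have mean zero.
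\end{enumerate}

\emph{Step 1: there are not too many near-maximizers.} Let
$$\mathcal L\equiv\{x\in\Omega:\ \Phi(x)\ge\Phi^*-\gamma^{20}n^{3/2}\log n\}.$$
We show that whp
\begin{equation}\label{e:ent}
\log|\mathcal L|\lesssim\gamma^{12}n .
\end{equation}
Let $\beta\equiv\gamma^{-8}n^{-1/2}<1$. In this step $x,y,z$ are independent samples from the measure on $\Omega$ proportional to $\exp(\beta\Phi)$, and $\langle\cdot\rangle$ is the average over them. Regard one entry $B^\circ_{ij}$ as a real variable, and suppose that $\partial F/\partial B^\circ_{ij}=\beta\langle\psi\rangle$ for a fixed function $\psi(x,y,z)\ge0$. Then
\begin{equation}\label{e:parts}
\E[B^\circ_{ij}F]\ge c\beta\,\E\langle\psi\rangle .
\end{equation}
This is because the left side equals $\operatorname{Var}B^\circ_{ij}$ times the expected increment of $F$ between the two values of the entry, and $\langle\psi\rangle$ varies by a factor of at most $e^{6\beta}$ on that unit interval.

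First take $F=\langle x_ix_j\rangle$, for which $\psi=1-x_ix_jy_iy_j$. Let $X=X(x,y)$ be the smaller of the two sets where $x$ and $y$ agree and disagree, with ties broken in a fixed way. The sum of $\psi$ over $i<j$ is $2|X|(|U|-|X|)\ge|U||X|$. Summing (\ref{e:parts}) and using $\langle\Phi\rangle\le\Phi^*$ gives
$$\E\langle|X|\rangle=O(\sqrt n/\beta)=O(\gamma^8n).$$

Next take $F=\langle|X|^{-3/2}1_{\{i,j\in X\}}x_ix_j\rangle$, where terms with $X$ empty are zero. For $i,j\in X$ we have $x_ix_j=y_iy_j$, so
$$\psi=|X|^{-3/2}1_{\{i,j\in X\}}\,x_ix_j(x_ix_j+y_iy_j-2z_iz_j)=2|X|^{-3/2}1_{\{i,j\in X\}}(1-x_ix_jz_iz_j).$$
Divide $X$ into the parts where $z$ agrees and disagrees with $x$, and let $\nu$ be the size of the smaller part. The sum of $\psi$ over $i<j$ is at least $2\nu/\sqrt{|X|}$. The sum of $B^\circ_{ij}F$ is $\langle|X|^{-3/2}\Phi(x1_X)\rangle$, which is controlled by (b). Thus
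$$\E\big\langle\nu/\sqrt{|X|}\big\rangle\lesssim\gamma^8\sqrt n .$$

By Markov's inequality, whp the following holds for triples of total measure at least $3/4$: in every ordering of the triple, $|X|\lesssim\gamma^8n$ and $\nu\lesssim\gamma^{12}n$. Take such a triple. Replacing $y$ or $z$ by its negative changes neither $X$ nor $\nu$, so we may suppose that all three are within $o(n)$ of each other. Consider the three sets of coordinates on which $x$, $y$ or $z$, respectively, differs from the other two. The two parts of $X(x,y)$ are the first two sets, and similarly for the other orderings. Of any two of the sets, one therefore has size $\lesssim\gamma^{12}n$. So two of the three do, and two of the samples are within distance $\lesssim\gamma^{12}n$, up to sign.

By symmetry $x$ and $y$ are this close with probability at least $1/4$. Hence some Hamming ball of radius $\lesssim\gamma^{12}n$, together with its negative, has measure at least $1/4$. Counting the points in these balls gives
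$$\log\sum_{x\in\Omega}e^{\beta(\Phi(x)-\Phi^*)}\lesssim\gamma^{12}n.$$
Each point of $\mathcal L$ contributes at least $\exp(-\gamma^{12}n\log n)$ to the sum, which proves (\ref{e:ent}).

\emph{Step 2: near each of them is a profile with few undecided vertices.} Assume (a)--(c). For $x\in\mathcal L$ let $y=y(x)$ maximize $\Phi(y)-\kappa d(x,y)$ over $\Omega$. Then $d(x,y)\lesssim\gamma^9n$, and by the triangle inequality $\Phi(y')\le\Phi(y)+\kappa d(y,y')$ for all $y'\in\Omega$. Put $h=B^\circ y$. If flipping the signs on a set $Z$ keeps $y$ in $\Omega$, this says
\begin{equation}\label{e:flip}
-2\sum_{i\in Z}y_ih_i+4\Phi(y1_Z)\le\kappa|Z|.
\end{equation}
We claim that there are integers $\lambda'_k=O(\sqrt n)$, $k\in S$, and a set $T$ of $\lesssim\gamma^{22}n$ vertices of these communities, such that for $i\in U\cap V_k$,
\begin{equation}\label{e:soft}
y_i(h_i-\lambda_k')\ge\kappa\ \ \text{if }i\notin T,\qquad y_i(h_i-\lambda_k')\ge-6\kappa\ \ \text{if }i\in T.
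\end{equation}

Work inside one community $k\in S$. Let $h^0$ be the least value of $h$ on its positive vertices. By (\ref{e:flip}) for a single swap, $h\le h^0+2\kappa$ on its negative vertices. Both signs occur at least $cn$ times and $\|h\|_2=O(n)$, so $h^0=O(\sqrt n)$. Put $\mu=\lceil\kappa^2\log^3n\rceil$ and $\mu'=\lceil\mu\log^4n\rceil$. Let $h^+$ be the $\mu'$-th smallest value of $h$ on positive vertices, and $h^-$ the $\mu'$-th largest on negative vertices. It suffices to show that
\begin{equation}\label{e:gap}
h^+-h^-\ge3\kappa .
\end{equation}
Indeed, $h^+\ge h^0$ and $h^-\le h^0+2\kappa$, so the interval $[h^-+\kappa,h^+-\kappa]$ then contains an integer $\lambda'_k$ within $4\kappa$ of $h^0$. Putting the $2\mu'$ extreme vertices in $T$ gives (\ref{e:soft}).

Match these vertices in $\mu'$ pairs, each with the positive vertex first. For a vector $\alpha$ indexed by the pairs let $q(\alpha)\equiv\sum_{e<f}\omega_{ef}\alpha_e\alpha_f$. If $\alpha$ has entries $0,\pm1$ and support size $j$, then up to $O(j)$ this is the value of $\Phi$ at the vector equal to $\alpha_ey$ on each pair $e$ and to zero elsewhere. By (b) it is $O(j^{3/2}\sqrt{\log n})$. Applying this to all $\mu'$ pairs and averaging over subsets, we find $2\mu$ pairs on which
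$$q(\one)\ge-O\big((\mu/\mu')^2\mu'^{3/2}\sqrt{\log n}\big)=-O(\mu^{3/2}\log^{-3/2}n).$$
Keep only these, and divide them into two families of $\mu$ pairs. On the first let the $\alpha_f$ be independent uniform signs. On the second let $\alpha_e=\pm1/\log n$, with the sign of $\sum_f\omega_{ef}\alpha_f$, summed over the first family. By (c) and Khintchine's inequality, the terms between the families have expected sum at least $c\mu^{3/2}/\log n$. Those inside the first have mean zero, and those inside the second add up to $O(\mu^{3/2}\log^{-3/2}n)$. So $q(\alpha)\ge c\mu^{3/2}/\log n$ for some $\alpha\in[-1,1]^{2\mu}$. Now
$$q\big(\tfrac{\one+\alpha}2\big)+q\big(\tfrac{\one-\alpha}2\big)=\tfrac12\big(q(\one)+q(\alpha)\big),$$
and the multilinear function $q$ attains its maximum over $[0,1]^{2\mu}$ at a corner. There is thus a union $Z$ of $j\le2\mu$ pairs with $\Phi(y1_Z)\ge c\mu^{3/2}/\log n$. As $\sum_{i\in Z}y_ih_i\le j(h^+-h^-)$, (\ref{e:flip}) gives
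$$h^+-h^-\ge c\sqrt\mu/\log n-\kappa\ge c\kappa\sqrt{\log n}-\kappa .$$
This proves (\ref{e:gap}).

We regard $\lambda'$ and $T$ as functions of $y$ and $B^\circ$. Put $\lambda\equiv(1-\eta)\lambda'$, and $\varphi_i\equiv(By)_i$ for $i\in P$. The \emph{type} of $y$ is the list $(\lambda',T,y|_T,\varphi)$. Let $\mathcal L'$ be the set of $x\in\mathcal L$ for which $y(x)$ satisfies the inequalities in part $(iii)$ of the lemma.

\emph{Step 3: one type contains a wide family.} For a set $\mathcal X$ of vectors let $\mathrm w(\mathcal X)\equiv\E_\zeta\max_{x\in\mathcal X}\zeta\cdot x$, where $\zeta$ is a standard Gaussian vector. We first show that whp
\begin{equation}\label{e:wide}
\mathrm w(\mathcal L')\ge c\gamma^{10}n .
\end{equation}
For this purpose only, resample $B^\circ$ at rate $\gamma^{20}$. Let $\mathcal R$ be the set of redrawn pairs, $\tilde B$ the new matrix, $\tilde\Phi$ its quadratic form, and $\tilde x$ a maximizer of $\tilde\Phi$ on $\Omega$. Put $\Psi(x)\equiv\sum_{ij\in\mathcal R}\tilde B_{ij}x_ix_j$. The set $\mathcal R$ and the old entries on it are independent of $\tilde B$. Conditioning on $\tilde B$, Chebyshev's inequality gives whp
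$$\Phi(\tilde x)=(1-\gamma^{20})\tilde\Phi(\tilde x)+O(n\log n),\qquad\Psi(\tilde x)=\gamma^{20}\tilde\Phi(\tilde x)+O(n\log n).$$
By (d), whp $\tilde x\in\mathcal L$ and $\Psi(\tilde x)\ge c\gamma^{20}n^{3/2}$. The links touching $P$ are independent of $y(\tilde x)$ and of its thresholds. By the Berry--Esseen and Hoeffding inequalities, each $i\in P$ violates the inequalities in $(iii)$ with probability $O(n^{-0.05})$. So whp $\tilde x\in\mathcal L'$.

It follows that whp $\max_{\mathcal L'}\Psi\ge c\gamma^{20}n^{3/2}$ has conditional probability at least $1/2$ given $\mathcal F$. The process $\Psi$ is independent of $\mathcal F$, and $\E|\Psi(x)|\le n$ for each fixed $x$. Hence whp
$$\E\big[\max_{\mathcal L'}\Psi\,\big|\,\mathcal F\big]\ge c\gamma^{20}n^{3/2}.$$
Given $\mathcal R$, symmetrization and contraction allow us to replace the entries $\tilde B_{ij}$ by standard Gaussians at the cost of a constant factor. If $\mathcal R$ has maximum degree $D$, then
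$$\sum_{ij\in\mathcal R}(x_ix_j-x_i'x_j')^2\le4D\,d(x,x')=D\|x-x'\|_2^2 .$$
By the Sudakov--Fernique inequality, the expected Gaussian maximum is at most $\sqrt D\,\mathrm w(\mathcal L')$. Since $\E\sqrt D=O(\gamma^{10}\sqrt n)$, we obtain (\ref{e:wide}).

Passing from $x$ to $y(x)$ loses little width. There are at most $|\mathcal L|$ differences $x-y(x)$, each of squared length $\lesssim\gamma^9n$. By (\ref{e:ent}) their width is $\lesssim\sqrt{\gamma^{12}n\cdot\gamma^9n}=\gamma^{10.5}n$.

Fixing the type also loses little. Each $\varphi_i$ takes at most $2n+1$ values on $\Omega$, so the logarithm of the number of types is $\lesssim\gamma^{22}n$. The maximum of $\zeta\cdot y$ over one type is $\sqrt n$-Lipschitz in $\zeta$. By Gaussian concentration, the width of the union exceeds the largest width of a type by $\lesssim\gamma^{11}n$.

Whp there is therefore an $\mathcal F$-measurable family $\mathcal Y\subset\{y(x):x\in\mathcal L'\}$, of a single type, with $\mathrm w(\mathcal Y)\ge c\gamma^{10}n$. Its $\lambda$ and $\varphi$ are those of the lemma. By contraction, replacing $\zeta$ by independent uniform signs $\chi_j$ loses a factor $O(\sqrt{\log n})$. The coordinates in $T$ are constant on $\mathcal Y$ and do not contribute. By bounded differences, whp
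\begin{equation}\label{e:vote}
\Theta\equiv\max_{y\in\mathcal Y}\sum_{j\in U\setminus T}\chi_jy_j\ \ge\ \gamma^{10}n/\log n .
\end{equation}

\emph{Step 4: the redrawn links settle the undecided vertices.} Condition on $\mathcal F$, which fixes $\mathcal Y$, $T$, $y|_T$ and the given signs $z$ on $R$. For distinct $i,j\in U$ write $B_{ij}=(1-\eta)B^\circ_{ij}+\xi_{ij}$. For $i\in R$ and $j\in U$ write $\xi_{ij}=B_{ij}$. Across unordered pairs the $\xi_{ij}$ are independent, centered and bounded by one. Their variances have order $\eta$ in the first case and order one in the second. Put
$$\delta_i\equiv y_i\gamma^{1/2}n^{-1/2}\ \ (i\in T),\qquad\delta_i\equiv z_i\gamma^{-11}n^{-1/2}\ \ (i\in R),$$
and for each $j\in U\setminus T$ form the vote
$$\pi_j\equiv\sum_{i\in T\cup R}\delta_i\,\xi_{ij}/\operatorname{Var}\xi_{ij}.$$
Its terms are $O(n^{-0.4})$, and its variance is $O\big(|T|\gamma/(n\eta)+|R|\gamma^{-22}/n\big)\lesssim\gamma$. By Bernstein's inequality, $|\pi_j|>1$ has probability at most $\exp(-n^c)$.

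Given the votes, draw independent signs $\chi_j$ whose means are the $\pi_j$ truncated to $[-1,1]$. Then $\E\chi_j=O(n^{-10})$, and $\E[\chi_j\xi_{ij}]=\delta_i+O(n^{-10})$ for $i\in T\cup R$. Consequently
$$\E[\xi_{ij}\mid\chi_j]=\delta_i\chi_j+O(n^{-10}),\qquad\E[\xi_{ij}^2\mid\chi_j]\le3\operatorname{Var}\xi_{ij}.$$
Different $j$ use disjoint sets of links. So $\chi$ is within $o(1)$ of uniform in total variation, and (\ref{e:vote}) holds whp. Choose $y\in\mathcal Y$ attaining $\Theta$, as a function of $\chi$. Given $\chi$, the columns $(\xi_{ij})_{i\in T\cup R}$ remain independent. Note that $\sqrt{\eta n}\log n=\kappa/\log n$. Bernstein's inequality gives, whp and for all $i$ at once,
$$\sum_{j\in U}\xi_{ij}y_j=
\begin{cases}
\delta_i\Theta+O(\kappa/\log n),&i\in T,\\
\delta_i\Theta+O(\sqrt n\log n),&i\in R,\\
O(\kappa/\log n),&i\in U\setminus T.
\end{cases}$$
Here the terms with $j\in T$ are bounded without conditioning on $\chi$, since $y|_T$ was fixed in advance. The terms with $j\notin T$ are bounded given $\chi$; in the third line they involve only links independent of $\chi$.

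For $i\in U\cap V_k$, $k\in S$, we have
$$(By)_i-\lambda_k=(1-\eta)(h_i-\lambda'_k)+\sum_{j\in U}\xi_{ij}y_j .$$
Outside $T$, (\ref{e:soft}) leaves a margin of at least $\kappa/2\ge n^{0.48}$. On $T$, the term $y_i\delta_i\Theta\ge\gamma^{-1/2}\kappa/\log n$ outweighs the deficit $6\kappa$ by more than $\kappa$. This proves $(i)$. On $R$, the term $z_i\delta_i\Theta\ge\gamma^{-1}\sqrt n/\log n$ outweighs both $\lambda_k$ and the error, which proves $(ii)$. Part $(iii)$ holds for every member of $\mathcal Y$.
\end{proof}

\end{document}
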